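# A short proof of Lember's theorem on minimizing sequences for k-centres

Claude

*Autonomous unpublished manuscript*

## 1. PRELIMINARIES

### 1.1. Introduction

A k-centre of a probability measure $P$ on a separable metric space $(E,d)$ is a best approximation of $P$ by at most $k$ points. The quality of an approximating set $A$ is measured by the loss

$$W(A,P):=\int \phi(d(x,A))\,P(dx), \tag{1}$$

where $\phi$ is a continuous nondecreasing discrepancy function. When the balls of $E$ are not compact, sets of almost minimal loss need not be close to any k-centre.

Lember [8, Theorem 2.1] found conditions under which they are close. Assume that the loss is finite, that $k$ points do strictly better than fewer points, and that closed balls are sequentially compact in some Hausdorff topology $\tau$. Assume also one of the following:

- $\phi$ vanishes only at zero and all k-centres lie in the support of $P$;
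- $\phi$ is strictly increasing and $E$ is a normed space with the $\tau$-Kadec-Klee property.

Then every minimizing sequence has a subsequence converging to a k-centre in the Hausdorff metric. We give a short, self-contained proof of this theorem, with no added assumption.

The proof in [8] has several stages. Minimizing sequences are shown to be bounded, by induction on the number of points that stay in a ball (Lemma 2.1 there). The mass of their Voronoi cells is bounded from below (Corollary 2.1). Convergence in the Vietoris topology of $\tau$ is shown to imply pointwise convergence of the integrands on the support (Lemma 2.2), and this is localized to each cell (Corollary 2.2). Metric convergence is then deduced cell by cell. For the proofs of the two corollaries, [8] refers to its author's dissertation. More recently Jaffe has treated power functions $\phi$ in metric spaces, for general $k$ in [6] and for $k=1$ in [7]. The scheme set out in [7] likewise passes from boundedness to weak convergence, then to optimality of the limit, and finally to metric convergence.

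Our proof rests on a different observation: *the points that do not converge in the metric can be deleted at no cost.* The limits of the other points therefore already form a k-centre. A k-centre has $k$ points, so nothing was deleted. Points that escape to infinity and points that converge only in $\tau$ are removed by the same argument. We need no preliminary proof of boundedness, no estimate for Voronoi cells, no Vietoris topology and no pointwise convergence of the integrands. What remains is an elementary lemma about one sequence of points, and one application of Fatou's lemma.

Several ingredients are known. The use of Fatou's lemma to show that a weak limit is optimal, and of the Kadec-Klee property to improve the convergence, comes from Cuesta and Matrán [2] and Lember [8]. The support condition is due to Lember and Pärna [9]. Extracting subsequences one coordinate at a time, while letting some coordinates diverge, is a familiar device in finite-dimensional existence proofs; see, for example, [11, Lemma 7]. Graf, Luschgy and Pagès [5, proof of Theorem 2(b)] replace centres in the bidual of a Banach space $E$ by points of $E$ that are at least as close to every $x\in E$, and then evaluate an almost sure equality at the new centres. Our treatment of the support condition is a sequential analogue of their argument. The contribution of this note is the deletion argument, which makes the intermediate results of [8] unnecessary.

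The rest of Section 1 fixes the notation. Section 2 proves the theorem. In Section 3 the same argument gives the consistency theorem for empirical k-centres [8, Theorem 3.1], under the same hypotheses.

### 1.2. The Loss Function and k-variance

Let $(E,d)$ be a separable metric space and $P$ a Borel probability measure on it. The support $T$ of $P$ consists of the points all of whose open neighbourhoods have positive measure. The function $\phi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $\phi(0)=0$. We put $\phi(\infty):=\sup_{u\ge 0}\phi(u)$, so that $\phi$ is continuous and nondecreasing on $[0,\infty]$. If $\phi$ is strictly increasing, so is this extension.

Fix $k\ge1$, and let $\mathcal E_k$ be the class of nonempty subsets of $E$ with at most $k$ points. It carries the Hausdorff metric

$$h(A,B)=\max\Big\{\max_{a\in A}d(a,B),\ \max_{b\in B}d(b,A)\Big\}.$$

DEFINITION 1.1. The *k-variance* of $P$ is $W_k(P):=\inf_{A\in\mathcal E_k}W(A,P)$. A set attaining this infimum is a *k-centre*, and $\mathcal U_k(P)$ is the class of all k-centres. A sequence $\{A_n\}$ in $\mathcal E_k$ is *minimizing* if $W(A_n,P)\to W_k(P)$.

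We shall assume that

$$W_k(P)<\infty,\qquad\text{and}\qquad W_k(P)<W_{k-1}(P)\ \text{ if } k\ge2. \tag{2}$$

Both requirements are among the standing assumptions of [8]; see Subsection 1.2 and formula (5) there. By (2), every k-centre has exactly $k$ points.

## 2. MINIMIZING SEQUENCES

### 2.1. Sequences of Points

Unless $\tau$ is mentioned, convergence in $E$ refers to the metric. Let $\tau$ be a Hausdorff topology on $E$, not necessarily comparable with the metric topology. The compactness condition of [8] is

**B**: all closed balls of $E$ are sequentially $\tau$-compact.

A normed space $E$ has the *$\tau$-Kadec-Klee property* if $\tau$ is a vector space topology, the norm is sequentially $\tau$-lower semicontinuous, and

$$y_n\xrightarrow{\tau}y\ \text{ and }\ \|y_n\|\to\|y\|\quad\text{imply}\quad y_n\to y. \tag{3}$$

LEMMA 2.1. *Assume **B**, and let $\{y_n\}$ be a sequence in $E$ with no convergent subsequence. Then there are a point $y\in E$ and a subsequence along which*

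$$d(x,y)\le\liminf_n d(x,y_n)\qquad\text{for all }x\in E. \tag{4}$$

*If $E$ is a normed space with the $\tau$-Kadec-Klee property, they can be chosen so that (4) is strict for all $x$.*

*Proof.* If $\{y_n\}$ is unbounded, take a subsequence whose distance from a fixed point tends to infinity. The right side of (4) is then infinite, and any $y$ will do.

If $\{y_n\}$ is bounded, use **B** to pass to a subsequence with $y_n\xrightarrow{\tau}y$. Let $r>\liminf_n d(x,y_n)$. The closed ball with centre $x$ and radius $r$ contains $y_n$ for infinitely many $n$. By **B** and the uniqueness of $\tau$-limits, it contains $y$. This proves (4).

In the Kadec-Klee case, equality at some $x$ would give a further subsequence with $\|x-y_n\|\to\|x-y\|$. Since $x-y_n\xrightarrow{\tau}x-y$, that subsequence would converge by (3), contrary to the assumption. ∎

### 2.2. The Main Theorem

THEOREM 2.1 (Lember). *Assume (2), and let $E$ admit a Hausdorff topology $\tau$ satisfying **B**. Suppose that either*

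**1)** *$\phi(u)>0$ for all $u>0$, and every k-centre of $P$ is contained in $T$, or*

**2)** *$\phi$ is strictly increasing, and $E$ is a normed space with the $\tau$-Kadec-Klee property.*

*Then every minimizing sequence has a subsequence converging in the Hausdorff metric to a k-centre of $P$.*

*Proof.* Let $\{A_n\}$ be minimizing. Being continuous and nondecreasing, $\phi$ commutes with lower limits. Fatou's lemma therefore gives

$$\int\phi\Big(\liminf_j d(x,A_{n_j})\Big)P(dx)\le W_k(P)\qquad\text{for every subsequence }\{A_{n_j}\}. \tag{5}$$

This is the only property of $\{A_n\}$ that we use.

Write $A_n=\{a_1^n,\dots,a_k^n\}$, repeating points if necessary. For $i=1,\dots,k$ in turn, thin out the sequence $\{A_n\}$ as follows. If $\{a_i^n\}$ has a convergent subsequence, pass to it, denote its limit by $a_i$, and call the index $i$ *good*. Otherwise pass to the subsequence given by Lemma 2.1, and denote the point given there by $a_i$. Later extractions preserve limits and can only increase lower limits. Along the final subsequence put

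$$g_i(x):=\liminf_n d(x,a_i^n),\qquad g(x):=\min_i g_i(x)=\liminf_n d(x,A_n),$$

$$A:=\{a_1,\dots,a_k\},\qquad C:=\{a_i: i\text{ is good}\}.$$

We have $g_i(x)\ge d(x,a_i)$ for all $i$ and $x$, with equality when $i$ is good. Hence $g(x)\ge d(x,A)$, and (5) gives

$$W_k(P)\le\int\phi(d(x,A))\,P(dx)\le\int\phi(g(x))\,P(dx)\le W_k(P)<\infty.$$

Thus $A$ is a k-centre, and

$$\phi(g(x))=\phi(d(x,A))\qquad\text{for }P\text{-a.e. }x. \tag{6}$$

We claim that $C$ is also a k-centre.

*Under* **1)**, let $a\in A$. Since $a\in T$, there are points $x_m\to a$ at which the equality (6) holds. Then $\phi(g(x_m))\le\phi(d(x_m,a))\to0$. As $\phi$ is nondecreasing and vanishes only at zero, $g(x_m)\to0$. The triangle inequality gives $g(a)\le g(x_m)+d(x_m,a)$, so $g(a)=0$. Hence, for some $i$, a subsequence of $\{a_i^n\}$ converges to $a$. This $i$ must be good, and $a=a_i$. Therefore $C=A$.

*Under* **2)**, (6) says that $g(x)=d(x,A)$ for a.e. $x$. Fix such an $x$. If $i$ is not good, the strict form of (4) gives

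$$g_i(x)>d(x,a_i)\ge d(x,A)=g(x).$$

So the minimum defining $g(x)$ is attained at a good index. Hence $C\neq\emptyset$ and $d(x,C)=g(x)=d(x,A)$. Integrating, we obtain $W(C,P)=W_k(P)$.

The claim is proved. By (2), $C$ has $k$ points, so all $k$ indices are good. Consequently $h(A_n,A)\le\max_i d(a_i^n,a_i)\to0$. ∎

COROLLARY 2.1. *Under the hypotheses of Theorem 2.1, $\mathcal U_k(P)$ is nonempty and compact in the metric $h$, and $\inf_{A\in\mathcal U_k(P)}h(A_n,A)\to0$ for every minimizing sequence $\{A_n\}$.*

*Proof.* Minimizing sequences exist, every sequence of k-centres is minimizing, and so is every subsequence of a minimizing sequence. Apply Theorem 2.1 to each. ∎

*Remark 2.1.* The strict inequality in (2) enters only in the last paragraph of the proof of the theorem, but it cannot be omitted. For $E=\mathbb R$, $\phi(u)=u^2$, $P=\delta_0$ and $k=2$, the sets $\{0,n\}$ form a minimizing sequence with no convergent subsequence.

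## 3. EMPIRICAL K-CENTRES

### 3.1. The Consistency Problem

Let $X_1,X_2,\dots$ be independent random elements with law $P$, defined on a complete probability space $(\Omega,\mathcal F,\mathbf P)$. Let $P_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. The consistency problem asks whether the k-centres of $P_n$ approach $\mathcal U_k(P)$ almost surely. Positive answers were given by Pollard [10] for Euclidean spaces (see also [4]) and by Cuesta and Matrán [2] for uniformly convex spaces.

Lember [8] obtains consistency under the hypotheses of Theorem 2.1 by showing that empirical k-centres form a minimizing sequence for $P$. This takes a second boundedness argument and Ranga Rao's uniform convergence theorem. We need only verify (5). The required inequality is a case of Fatou's lemma for weakly converging measures [3, Theorem 1.1], and we include its short proof.

Besides the strong law of large numbers, we use Varadarajan's theorem [12] (see also [1]). It states that on a separable metric space, with probability one, $\int f\,dP_n\to\int f\,dP$ simultaneously for all bounded continuous $f$.

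### 3.2. The Consistency Theorem

THEOREM 3.1. *Under the hypotheses of Theorem 2.1, the following holds with probability one. Whenever $n_1<n_2<\cdots$ and the sets $A_j\in\mathcal E_k$ satisfy*

$$W(A_j,P_{n_j})-W_k(P_{n_j})\to0,$$

*the sequence $\{A_j\}$ has a subsequence converging in the Hausdorff metric to a k-centre of $P$.*

The choice $A_j\in\mathcal U_k(P_{n_j})$ gives [8, Theorem 3.1].

*Proof.* Fix a k-centre $A^*$ of $P$. With probability one, $P_n$ converges weakly to $P$ and $W(A^*,P_n)\to W_k(P)$. Fix such an outcome, and let $\{A_j\}$ be as in the statement. Since $W_k(P_n)\le W(A^*,P_n)$, we have $\limsup_j W(A_j,P_{n_j})\le W_k(P)$.

For $m\ge1$ define

$$f_m(x):=\min\Big\{m,\ \phi\Big(\inf_{j\ge m}d(x,A_j)\Big)\Big\}.$$

The infimum is the distance from $x$ to $\bigcup_{j\ge m}A_j$, so $f_m$ is bounded and continuous. Also $f_m(x)\le\phi(d(x,A_j))$ for $j\ge m$. Hence

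$$\int f_m\,dP=\lim_j\int f_m\,dP_{n_j}\le\limsup_j W(A_j,P_{n_j})\le W_k(P).$$

As $m\to\infty$, $f_m(x)$ increases to $\phi(\liminf_j d(x,A_j))$. By monotone convergence,

$$\int\phi\Big(\liminf_j d(x,A_j)\Big)P(dx)\le W_k(P).$$

The same reasoning applies to every subsequence of $\{A_j\}$. Thus $\{A_j\}$ has property (5), which is all that the proof of Theorem 2.1 requires. ∎
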